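# A Threshold at k/m = ln 2 for Consistent Small-size Core-sets in Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well $k$ points of maximum total pairwise distance can be selected when a metric data set is split at random among $m$ machines, and each machine, seeing only the distances among its own points, forwards $o(k)$ of them. Epasto, Mirrokni and Zadimoghaddam proved factors between $1/4$ and $1/2$, depending on $d=k/m$. Their algorithm, like the usual greedy ones, is *consistent*: deleting an unselected point does not change its output.

We show how far consistent algorithms can improve these factors, for fixed $d$ and $k\to\infty$. For $d\le0.3$ the optimal core-set factor is $(1-e^{-d}/2)^2$, so their $1/4$ is optimal in this class as $d\to0$. For every $d<\ln2$ the optimal factor is strictly below $1/2$. For every $d>\ln2$, constantly many points per machine achieve $1/2-O(1/\sqrt k)$, and no algorithm of size $o(k)$, consistent or not, exceeds $1/2+o(1)$.

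## 1 INTRODUCTION

Choosing a diverse subset is a basic way to summarize data. When the data is spread over many machines, composable core-sets [9] solve this task with one round of communication: every machine nominates a few points, and the summary is chosen among the nominees.

Most constructions nominate at least $k$ points per machine. Epasto, Mirrokni and Zadimoghaddam [6] showed that about $k/m$ points suffice for a constant factor if the data is partitioned at random. Their guarantee tends to $1/2$ only as $k/m\to\infty$, and it drops to $1/4$ as $k/m\to0$. We study how much of this loss can be avoided.

### 1.1 Preliminaries

**Diversity Maximization.** The input is a set $N$ of $n\ge k$ points, labeled $1,\dots,n$, with a metric $dist$. Let $Div(S)$ be the sum of the distances over the unordered pairs of $S$. Let $\mathrm{OPT}(U)$ be the largest diversity of at most $k$ points of $U$.

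**Randomized Composable Core-sets [10].** Every point is placed independently and uniformly in one of the parts $T_1,\dots,T_m$. An algorithm of *size* $s$ maps a part $T$ to a set $\mathrm{ALG}(T)\subseteq T$ of at most $s$ points. It sees the labels of $T$, the distances within $T$, the numbers $n,k,m$, and a random seed shared by all machines. It has no other information about the metric, and its running time is unrestricted. Put $U=\bigcup_i\mathrm{ALG}(T_i)$. The *factor* of the algorithm on an instance is $\mathbb E[\mathrm{OPT}(U)]/\mathrm{OPT}(N)$. Throughout, $d=k/m$.

**Definition 1.** *An algorithm is* consistent *if, for every seed, $\mathrm{ALG}(T\setminus\{x\})=\mathrm{ALG}(T)$ whenever $x\in T\setminus\mathrm{ALG}(T)$.*

This is the first of the two properties of the "nice" algorithms of Mirrokni and Zadimoghaddam [10, Definition 1.2]. A related property underlies the framework of Barbosa et al. [3]. With fixed tie-breaking, Definition 1 covers greedy selection, farthest-point traversal, greedy and maximum matchings, exact maximization of any function of the selected set, sampling by random priorities, and unions of these.

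### 1.2 Our Contributions

Algorithm Diameter of [6] outputs a maximum-weight matching with $\lceil d/2\rceil$ pairs, so it is consistent. Its asymptotic guarantee is a function $f(d)<1/2$, equal to $(1-e^{-d})/d-3e^{-d}/4$ for $d\le2$. The table compares $f$ with our bounds on the optimal factor of consistent algorithms of size $o(k)$.

| $d$ | $\to0$ | $0.1$ | $0.3$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|---|---|
| Guarantee of [6] | $1/4$ | $0.273$ | $0.308$ | $0.332$ | $0.356$ | $0.331$ |
| Optimal factor | $1/4$ | $0.300$ | $0.396$ | in $[0.396,0.486]$ | $1/2$ | $1/2$ |

Our main hardness result, Theorem 2, needs no complexity assumption. It rests on a sunflower argument showing that a consistent algorithm cannot find a vertex joined to all others in a large random graph. In the hard instance, an optimum point can therefore be recognized only if it shares a machine with another one. This happens with probability about $1-e^{-d}$, which crosses $1/2$ at $d=\ln2$.

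Theorem 5 gives a consistent algorithm that matches the hardness bound for $d\le0.3$, up to an arbitrarily small constant, and for $d>\ln2$, up to $O(1/\sqrt k)$. Its size exceeds that of Diameter by a large constant factor. For arbitrary algorithms, Theorem 4 shows that size $\Omega(m/k)$ is necessary to reach $1/2$.

Our positive result concerns the core-set factor. Unlike [6], we do not analyze an efficient post-processing step. The exact optimum for $0.3<d<\ln2$ remains open.

Earlier core-sets for general metrics have size at least $k$. They are due to Indyk et al. [9] and Aghamolaei et al. [2] for arbitrary partitions, and to Abbasi Zadeh et al. [1], who reach a distributed factor of $8/25$, for random ones. Ceccarello et al. [5] treat doubling metrics. The barrier of $1/2$ quoted in [6] is computational and comes from planted cliques (see [4]). We also plant a clique, but hide it statistically. We know of no earlier unconditional bound for small-size diversity core-sets under random partitions.

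## 2 HARDNESS RESULTS

For $t\in[0,1]$ define
$$a=1-e^{-d},\qquad P_t=ta+(1-t)(1-e^{-dt}),\qquad g(d)=\min_{0\le t\le1}\frac{1+2ta+P_t^2}{2+2t}.$$
Taking $t=1$ gives $g(d)\le(1-e^{-d}/2)^2$. If $d\ge\ln2$, then $2a\ge1$, and the minimum is $1/2$, attained at $t=0$. If $d<\ln2$, then $2a<1$ and $P_t=O(t)$, so a small positive $t$ gives $g(d)<1/2$.

**Theorem 2.** *Fix $k\ge2$ and $m,s\ge1$, and let $n$ be sufficiently large in terms of them. Every consistent algorithm of size $s$ has factor at most $g(d)+O(s/k)$ on some $n$-point instance. Every algorithm of size $s$, consistent or not, has factor at most $1/2+O(s/k)$ on some $n$-point instance.*

We identify a graph with the metric that has distance 2 on edges and 1 on non-edges. Write $\Gamma^z$ for the graph $\Gamma$ with all edges at $z$ added.

**Lemma 3.** *Fix $s,m$ and $\beta\in(0,1)$. Let $\Gamma\sim G(n,\beta)$, let $z$ be a uniform vertex, and let $T_z$ contain $z$ and each other vertex independently with probability $1/m$. Uniformly over deterministic consistent algorithms of size $s$,*
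$$\epsilon_n:=\Pr\big[z\in\mathrm{ALG}(\Gamma^z[T_z])\big]\to0\qquad(n\to\infty).$$

*Proof.* Draw one graph $\Gamma$ and independent sets $T_z$ for all $z$. Put $S_z=\mathrm{ALG}(\Gamma^z[T_z])$. Write $z\to W$ if $W\subseteq T_z$ and $z$ is adjacent in $\Gamma$ to all of $W\setminus\{z\}$. Call $z$ *genuine* if $z\in S_z$ and $z\to S_z$. The set $S_z$ is independent of the edges of $\Gamma$ at $z$. Hence the expected number of genuine vertices is at least $\beta^sn\epsilon_n$.

Suppose that $z,z'$ are genuine, $z\to S_{z'}$ and $z'\to S_z$. Then $W=S_z\cup S_{z'}$ lies in $T_z\cap T_{z'}$, and both inputs induce the graph $\Gamma[W]$ on it. Consistency gives
$$S_z=\mathrm{ALG}(\Gamma[W])=S_{z'}.\tag{1}$$
(This step is the non-clashing property of stable sample compression; see [11, Lemma 39].)

Let $L=\lceil\ln^2n\rceil$, and suppose that more than $s\cdot s!(L+s)^s$ vertices are genuine. Each set equals $S_z$ for at most $s$ genuine vertices. By the sunflower lemma [7], any family of more than $s!(j-1)^s$ sets of size at most $s$ contains $j$ sets whose pairwise intersections all equal one core. So there are $L+s$ genuine vertices whose sets are distinct and form a sunflower. Discard those vertices that lie in the core.

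We obtain disjoint petals $B_1,\dots,B_L$ of size at most $s$, and vertices $z_i\in B_i$. Every $z_i$ points to the core. By (1), no pair $i\ne j$ satisfies both $z_i\to B_j$ and $z_j\to B_i$.

For a fixed list of such $(z_i,B_i)$, these $\binom L2$ events are independent, and each has probability at least $(\beta/m)^{2s}$. There are at most $n^{sL}$ lists. The probability that some list avoids all its events is thus at most
$$n^{sL}\exp\Big(-(\beta/m)^{2s}\tbinom L2\Big)=o(1).$$
Therefore $\beta^sn\epsilon_n\le s\cdot s!(L+s)^s+o(n)$. ∎

*Proof of Theorem 2.* By averaging, it suffices to treat a fixed seed and a random instance. Let $t$ attain $g(d)$, with $t=0$ if $d\ge\ln2$. Thus $m>k$ whenever $t>0$.

**The instance.** Draw $\Gamma\sim G(n,\beta)$ with $\beta=1/(km^2s^2)$. Independently choose a uniform $k$-set $O$. Call a uniform subset of $\lfloor tk\rfloor$ of its points *special*, and its other points *ordinary*. Let $w(x)=2$ for special points and $w(x)=1$ for all other points of $N$. For $x\ne y$ put
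$$dist(x,y)=\begin{cases}w(x)+w(y)&\text{if }x,y\in O,\\2&\text{otherwise, if }xy\in\Gamma\text{ or one of }x,y\text{ is special},\\1&\text{in all remaining cases.}\end{cases}$$
This is a metric because $\max\{w(x),w(y)\}\le dist(x,y)\le w(x)+w(y)$. Also,
$$Div(O)=\tfrac{k^2}2\big(2+2t-O(1/k)\big).\tag2$$

**Which points of $O$ are found.** Call $o\in O$ *exposed* if its machine holds another $o'\in O$ such that $o$ or $o'$ is special. We claim that, with probability tending to 1 as $n\to\infty$, no unexposed point of $O$ is output.

The machine of an unexposed special point receives exactly the input of Lemma 3, so that lemma handles the special points.

Next, condition on a part $T$ and on its containing $j\ge1$ ordinary points and no special point. The ordinary points form a uniform $j$-set $J\subseteq T$. Given $J$, the input is distributed as $\Gamma[T]$ conditioned on $J$ being a clique. So the output meets $J$ with probability at most
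$$\beta^{-\binom j2}\Pr\big[J\cap\mathrm{ALG}(\Gamma[T])\ne\emptyset\big]\le\beta^{-k^2}ks/|T|.$$
All parts have size at least $n/(2m)$ with probability tending to 1. A union bound proves the claim.

**The value of the union.** The set $U$ is determined without inspecting any edge of $\Gamma$ between different machines. Hence, with probability at least $1-1/k$, it spans no such edge. In that case, for $x,y\in U$,
$$dist(x,y)\le1+\mathbf 1[x,y\in O]+\mathbf 1[x\text{ special}]+\mathbf 1[y\text{ special}]+\mathbf 1[\text{same machine}].$$
Let $Z$ count the exposed points and $Z_1$ the exposed special points. All distances are at most 4, so for large $n$,
$$\mathbb E[\mathrm{OPT}(U)]\le\tfrac{k^2}2\big(1+\mathbb E[Z^2]/k^2+2\mathbb E[Z_1]/k+O(s/k)\big).\tag3$$

If $t=0$, then $Z=Z_1=0$. Otherwise $m>k$, which gives $\mathbb E Z_1=tak+O(1)$ and $\mathbb EZ=P_tk+O(1)$. Moving one point of $O$ changes $Z$ by at most the number of points of $O$ on the two machines involved. That number has bounded second moment, so $\mathrm{Var}\,Z=O(k)$ by the Efron–Stein inequality. Dividing (3) by (2) proves the first assertion.

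The choice $t=0$ is available for every $d$ and does not use consistency. It proves the second assertion. ∎

Without consistency, a weaker obstruction to reaching $1/2$ remains.

**Theorem 4.** *If $m\ge100sk$, every algorithm of size $s$ has factor at most $\frac12-\frac1{400s^2}+O(1/k)$ on some instance.*

*Proof.* Take a $k$-set $O$ with internal distances 2, and $L=100s^2$ clusters of $m$ points with internal distances $1/k$. All other distances are 1. Label the points uniformly at random.

Condition on the partition and on the set of labels on each machine. The labelings of different machines are then independent. Suppose that $o$ is the only point of $O$ on its machine, and that $X$ clusters have exactly one point there. These $X+1$ points are symmetric, so $o$ is output with probability at most $s/(X+1)$.

The variable $X$ is binomial with $L$ trials and success probability at least $1/e$. Hence $\mathbb E(X+1)^{-1}\le e/L$ and $\mathbb E(X+1)^{-2}\le2e^2/L^2$. A point of $O$ shares its machine with another point of $O$ with probability at most $d$. Two given points both do so with probability at most $d^2+1/m$.

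Put $Y=|U\cap O|/k$. Counting lone and accompanied points separately, and using Cauchy–Schwarz, we get
$$\mathbb EY\le d+\frac{es}L\le0.04,\qquad\mathbb EY^2\le2d^2+\frac{4e^2s^2}{L^2}+O(1/k)\le\frac{0.0032}{s^2}+O(1/k).$$
Pad any solution in $U$ to size $k$ with cluster points. It then has at least $(1-Y)k$ points in the $L$ clusters, so
$$2\,\mathrm{OPT}(U)/k^2\le1+Y^2-(1-Y)^2/L+O(1/k).$$
The expectation is at most $1-0.006/s^2+O(1/k)$, whereas $Div(O)=k(k-1)$. ∎

## 3 ALGORITHMS

Algorithm Partners starts from a greedy matching, as in Hassin, Rubinstein and Tamir [8]. A matching can miss a point whose distant partner is already taken. We therefore also keep the points farthest from each matched point. The parameters are $r=\delta^{-4}$ and $K=\delta^{-6}$, where $1/\delta$ is a large integer. Ties are broken by labels.

**Algorithm 1** Partners, on a part $T$

1. Repeatedly choose a farthest pair of unmatched points, until $r$ pairs are chosen or fewer than two points remain.
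2. If $|T|<2r$, return $T$.
3. Return every matched point $y$, together with the $K$ points of $T\setminus\{y\}$ farthest from $y$ (all of them if there are fewer).

**Algorithm 2** Distributed Partners

1. Each machine uses the seed to assign its labels independently and uniformly to $\lceil d/2\rceil$ subparts.
2. It runs Partners on each subpart and returns the union of the outputs.

Both algorithms are consistent and run in polynomial time.

**Theorem 5.** *For every $\theta\in(0,0.3]$ there is a $\delta$ for which Distributed Partners has size $O_\theta(\lceil d\rceil)$ and, on every instance, factor at least*

*(a) $\frac12-O_\theta(1/\sqrt k)$, if $d\ge\ln2+\theta$;*

*(b) $\big(1-\frac12e^{-\min\{d,0.3\}}\big)^2-\theta-O_\theta(1/\sqrt k)$, if $d\ge\theta$.*

If $d>2$, the subparts form a uniform random partition whose value of $d$ lies in $(1,2]$. We may therefore assume $\theta\le d\le2$ and analyze Partners, of size $s\le2r(K+1)$. We may also assume that $k$ is large. Below, $T$ denotes one random part.

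### 3.1 Fractional Solutions

Extend $dist$ bilinearly to measures on $N$, and put $Q(\mu)=dist(\mu,\mu)$. Let $O$ be an optimal $k$-set and $\nu$ the uniform distribution on it. Put $A=Q(\nu)$, so that $Div(O)=k^2A/2$.

Let $R(x)=dist(x,\nu)$. Its average over $O$ is $A$. For $x\notin O$, no swap of $x$ into $O$ increases the diversity, and summing over the $k$ swaps gives $(k-1)R(x)\le kA$. Thus
$$R(x)\le2A\quad(x\notin O),\qquad dist(x,y)\le R(x)+R(y).\tag4$$

As in [3], we work with the selection probabilities $\omega(x)=\Pr[x\in U]$. Call a measure $\mu$ *feasible* if its mass is at most 1 and $\mu\le\omega/k$ pointwise. By (4), a feasible $\mu$ has $\int R\,d\mu\le3A$ and $Q(\mu)\le6A$.

**Lemma 6.** *If $\mu$ is feasible, the factor is at least $Q(\mu)/A-O_{\theta,\delta}(1/\sqrt k)$.*

*Proof.* Each machine keeps each of its output points $x$ independently with probability $k\mu(x)/\omega(x)$. Let $S_i$ be the set kept by machine $i$, and let $S=\bigcup_iS_i$. Then $\Pr[x\in S_i]=d\cdot\mu(x)$ and $\mathbb E|S|\le k$.

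We first show that two machines are nearly independent. Sample sets $T_1,T_1^*,T'$ independently, at rates $1/m$, $1/m$ and $1/(m-1)$. Put $T_2=T'\setminus T_1$ and $T_2^*=T'\setminus T_1^*$. The pair $(T_1,T_2)$ has the correct joint law, while $T_2^*$ is an independent copy of $T_1$.

Let $B$ be the event that $\mathrm{ALG}(T')$ meets $T_1\cup T_1^*$. It has probability $O(1/m)$, even conditioned on a given point lying in $T_1$, or in $T'$. Outside $B$, consistency gives $\mathrm{ALG}(T_2)=\mathrm{ALG}(T_2^*)$. Using the same coins for these two outputs, we get $S_2=S_2^*$ outside $B$.

It follows that $\mathrm{Cov}(|S_1|,|S_2|)=O(1/m)$, so $\mathrm{Var}|S|=O(k)$. The total distance between $S_1$ and $S_2^*$ has expectation $d^2Q(\mu)$. By (4), it is always at most
$$4s^2A+s\sum_{o\in O\cap T_1}R(o)+s\sum_{o\in O\cap T'}R(o).$$
Hence $B$ contributes $O(A/m)$ to this expectation. Summing over pairs of machines gives $\mathbb E\,Div(S)\ge\frac{k^2}2(Q(\mu)-O(A/k))$.

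Finally, put $\xi=\max\{1,\binom{|S|}2/\binom k2\}$. Taking a random $k$-subset when $|S|>k$ shows that
$$Div(S)\le\xi\,\mathrm{OPT}(U)\le\mathrm{OPT}(U)+(\xi-1)Div(O).$$
Since $|S|\le sm=O(k)$, the variance bound gives $\mathbb E[\xi-1]=O(1/\sqrt k)$. ∎

It remains to find a good feasible measure. From now on, hidden constants may depend on $\theta$ but not on $\delta$.

If $n\le Km/10$, Markov's inequality gives $\omega\ge0.9$ everywhere. Then $0.9\nu$ is feasible and has value $0.81A$, which suffices. So assume $n>Km/10$. Then $\Pr[|T|\ge2r]\ge1/2$.

Let $D$ be the length of the $r$-th chosen pair, with $D=-1$ if there is none. Let $\tau\ge0$ be the largest number with $\Pr[D\ge\tau]\ge\delta$. Then $\Pr[D>\tau]<\delta$, and over all machines,
$$\mathbb E[\text{number of chosen pairs of length}\ge\tau]\ge\delta rm>\delta^{-2}k.\tag5$$
Let $G(t)$ be the fraction of pairs in $O\times O$ at distance greater than $t$.

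### 3.2 When Few Optimum Pairs Are Long

**Lemma 7.** *There is $\gamma=\gamma(\theta)>0$ such that, if $d\ge\ln2+\theta$ and $G(\tau)\le\gamma$, some feasible $\mu$ has $Q(\mu)\ge A/2$.*

*Proof.* Fix $t\ge\tau$, write $G=G(t)$, and consider the graph on $O$ formed by the $Gk^2/2$ pairs longer than $t$. Call a vertex *low* if its degree is at most $G^{1/4}k$. At most $G^{3/4}k$ vertices are not low. Delete the edges among them, which are at most a $\sqrt G$ fraction of all edges. Orient every remaining edge toward a low endpoint.

Call $x$ *active* if $T$ contains $x$ and an out-neighbor of $x$. By concavity, this has probability at least $(1-e^{-d})\,\mathrm{outdeg}(x)/(mk)$.

Condition on $x$ being active and on its first out-neighbor $y$ in $T$. A second active vertex requires, inside $T$, an edge into $x$, another edge at $y$, or an edge avoiding both. Heads of edges are low, so this has probability at most $2dG^{1/4}+d^2G/2$. Summing the probabilities that $x$ is the only active vertex gives
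$$\Pr[\mathrm{diam}(T)>t]\ge\big(1-O(\gamma^{1/4})\big)(1-e^{-d})\,\frac{d\,G(t)}2.\tag6$$

Weight each pair of $N$ by $2/k$ times the probability that some machine chooses it. By (5), we can keep exactly one unit of weight, longest pairs first, using only lengths at least $\tau$. Let $\mu$ be the law of a uniform endpoint of a pair drawn from the kept weight. It is feasible.

Let $W(t)$ be the kept weight of pairs longer than $t$. For $t<\tau$ we have $W(t)=1$. For $t\ge\tau$, (6) gives $W(t)\ge(1-O(\gamma^{1/4}))(1-e^{-d})G(t)$. Since $2(1-e^{-d})\ge2-e^{-\theta}>1$, a small $\gamma$ ensures $2W(t)-W(t)^2\ge G(t)$ for all $t$.

By the triangle inequality, the four distances between two pairs average at least half the length of the longer pair. Hence
$$Q(\mu)\ge\frac12\int_0^\infty\big(2W(t)-W(t)^2\big)\,dt\ge\frac12\int_0^\infty G(t)\,dt=\frac A2.\qquad∎$$

### 3.3 Replacing the Missing Optimum Points

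Let $\pi$ maximize $Q$ over the probability measures with $\pi\le\delta^2\omega/k$. Such measures exist by (5). We will replace missing points of $O$ by samples from $\pi$. Define
$$V=Q(\pi),\qquad h(x)=dist(x,\pi),\qquad\lambda=\min_{x\in\operatorname{supp}\pi}h(x)\le V,\qquad X=\{x:h(x)>\lambda\}.$$

Every $x\in X$ has $\pi(x)=\delta^2\omega(x)/k$. Otherwise, moving a little mass to $x$ from a point attaining $\lambda$ would increase $Q$. Thus $\omega(X)\le\delta^{-2}k$. Every pair longer than $2\lambda$ has an endpoint in $X$, so (5) implies
$$\tau\le2\lambda\le2V.\tag7$$

Put $u=(h-V)_+$ and $v=(V-h)_+$. Call $o\in O$ *far* if $h(o)>2V+\delta A$. Call it *heavy* if more than $\delta^{-5}m$ points are at distance greater than $\tau$ from it. Let $F$ consist of the points of $O$ that are far, are heavy, or have $R(o)>6A$.

For $o,o'\in O$, set $I(o,o')=1$ in the following cases, and $I(o,o')=0$ otherwise:

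- $o\in F$;
- $o,o'\notin F$ and $dist(o,o')>\tau$;
- $o\notin F$, $o'\in F$ and $dist(o,o')>2V+u(o')$.

Let $q(o)$ be the average of $I(o,o')$ over $o'\in O$. Call $p:O\to[0,1]$ *admissible* if $p(o)\le1-e^{-dq(o)}$ for all $o\notin F$. Define $\mu_p$ by drawing a uniform $o\in O$, keeping it with probability $p(o)$, and otherwise replacing it by a sample from $\pi$.

**Lemma 8.** *For every admissible $p$, some feasible $\mu$ has $Q(\mu)\ge Q(\mu_p)-O(\sqrt\delta)A$.*

*Proof.* Put $\rho(y)=\lambda+\max\{\lambda,h(y)\}\le2V+u(y)$. Call $T$ *good* if $D\le\tau$ and its output has fewer than $K$ points of $X$. By Markov's inequality, $T$ is good with probability $1-O(\delta)$. For a good $T$ and $y,z\in T$:

1. If more than $2r$ points of $T$ are farther than $\tau$ from $z$, then $z$ is output.
2. If at most $K$ points of $T$ are farther than $\tau$ from $y$, then all of them are output.
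3. If $dist(z,y)>\rho(y)$, then $z$ is output.

These are trivial if $|T|<2r$. Otherwise, the matched points cover all pairs longer than $\tau$, which gives 1 and 2. If 3 failed, then $y$ would be matched by (7). Its $K$ farthest points would all be farther than $\rho(y)$, and so would lie in $X$ by the triangle inequality. This contradicts goodness.

We now show that, for uniform $o\in O$,
$$\mathbb E\big[(p(o)-\omega(o))_+\,h(o)\big]=O(\sqrt\delta)A.\tag8$$
We use $\omega(o)=\Pr[o\in\mathrm{ALG}(T)\mid o\in T]$ and $h\le R+3A$.

First suppose $R(o)>6A$. By (4), $o$ is farther than $4A$ from every point outside $O$, while any two points outside $O$ are within $4A$. Suppose that $o\in T$ is not output, so that $|T|>K$. If a point of $T\setminus O$ is unmatched, then every chosen pair is longer than $4A$ and meets $O\setminus\{o\}$. If none is, then $|T\cap O|>K-2r$. Either way, $T$ contains $r$ other points of $O$, which has probability at most $d/r$. Such points contribute $O(\delta)A$ to (8).

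All other points of $O$ have $h(o)\le9A$, so it suffices to bound their average shortfall by $O(\sqrt\delta)$. By Cauchy–Schwarz,
$$\mathbb E_o\Pr[T\text{ not good}\mid o\in T]=\tfrac1d\,\mathbb E\big[|T\cap O|\cdot\mathbf 1[T\text{ not good}]\big]=O(\sqrt\delta).$$
It remains to check that, given $o\in T$, the hypothesis of one of rules 1–3 applies to $o$ with probability at least $p(o)-O(\delta)$.

- *$o$ is heavy.* Rule 1 applies with probability $1-O(\delta)$, by Chebyshev's inequality.
- *$o$ is far.* We have $\int\rho\,d\pi=\lambda+V\le2V$. So $dist(o,y)-\rho(y)$ has $\pi$-average greater than $\delta A$, and it never exceeds $h(o)\le9A$. It is therefore positive on $\pi$-mass at least $\delta/9$, and hence on at least $k/(9\delta)$ points. Rule 3 applies with probability at least $1-e^{-d/(9\delta)}$.
- *$o\notin F$.* With probability at least $1-e^{-dq(o)}$, the part contains some $o'$ with $I(o,o')=1$. Condition on the first one. If $o'\in F$, rule 3 applies. Otherwise $o'$ is not heavy, and rule 2 applies with probability at least $1-(\delta^{-5}+1)/K$.

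This proves (8). Now put $\tilde p=(1-\delta^2)\min\{p,\omega\}$. The measure $\mu_{\tilde p}$ is feasible. For any two functions $p,\tilde p:O\to[0,1]$, the triangle inequality gives
$$|Q(\mu_p)-Q(\mu_{\tilde p})|\le2\,\mathbb E\big[|p-\tilde p|\,h\big].\tag9$$
Together with (8) and $\mathbb Eh\le4A$, this proves the lemma. ∎

### 3.4 Proof of Theorem 5

Let $o,o'$ be independent and uniform in $O$, and let $\ell=dist(o,o')$. Unprimed functions are evaluated at $o$ and primed ones at $o'$. Write $I=I(o,o')$, $I'=I(o',o)$ and
$$\sigma=2V+Iu+I'u'-\ell.$$
We have $\sigma\ge0$. If $I=I'=1$, this follows from $\ell\le h+h'$. If $I=0$, then either $\ell\le\tau\le2V$, or else $o'\in F$, $I'=1$ and $\ell\le2V+u'$. The case $I'=0$ is symmetric.

By definition,
$$Q(\mu_p)=\mathbb E\big[pp'\ell+2p(1-p')h+(1-p)(1-p')V\big].$$
Put $P=\mathbb Ep$ and $c(o)=\mathbb E_{o'}[p'(1-I)]$. Substituting $h=V+u-v$ and the definition of $\sigma$ gives, for every $\alpha$,
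$$\begin{aligned}Q(\mu_p)-\alpha A={}&\mathbb E[(\alpha-pp')\sigma]+(1-2\alpha+P^2)V\\&+2\,\mathbb E[u(p-\alpha q-pc)]-2(1-P)\,\mathbb E[pv].\end{aligned}\tag{10}$$
Points of $F$ have $q=1$ and $c=0$. Points that are not far have $u\le V+\delta A$.

**Part (a).** By Lemmas 6 and 7, we may assume $G(\tau)>\gamma$. We find an admissible $p$ with
$$Q(\mu_p)\ge\big(\tfrac12+\Omega(\gamma^4)-O(\delta)\big)A.\tag{11}$$
For small $\delta$, Lemmas 8 and 6 then finish the proof.

If $V\le A/10$, take $p=\mathbf 1_F$. Comparing it with the constant function 1 in (9) gives $Q(\mu_p)\ge A-4V-2\delta A$, which suffices. So assume $V>A/10$.

Let $\varphi(q)=20q/(29+11q)$. On $[0,1]$,
$$q/2\le\varphi(q)\le1-2^{-q}.$$
The first inequality is immediate. For the second, consider $\ln\frac{29-9q}{29+11q}+q\ln2$. It vanishes at 0 and 1, and its derivative at 0 is $\ln2-20/29>0$. It is convex up to $q=29/99$ and concave afterwards, so it is nonnegative.

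Since $d\ge\ln2$, both $p=\varphi(q)$ and $p=\varphi(q)\mathbf 1[h\ge V]$ are admissible. For either choice, $p\le1/2$ and $c\le\min\{P,(1-q)/2\}$. Hence $2c\le0.9P+0.55(1-q)$. Wherever $u>0$, this gives
$$2p-q-2pc\ge p(1.45+0.55q)-q-0.9pP=-0.9pP,$$
and the left side is zero if also $o\in F$. So (10) with $\alpha=1/2$ yields
$$Q(\mu_p)-A/2\ge\tfrac14\mathbb E\sigma+\tfrac1{10}P^2V-2\,\mathbb E[pv]-\delta A.\tag{12}$$

Suppose that $\mathbb Ev\le\gamma^2V/320$, and take $p=\varphi(q)$. Every pair longer than $\tau$ has $I+I'\ge1$, so $P\ge\mathbb Eq/2\ge\gamma/4$. The right side of (12) is at least $\gamma^2V/320-\delta A$.

Otherwise take $p=\varphi(q)\mathbf 1[h\ge V]$, so that $pv=0$. Whenever $v,v'>0$, we have $\sigma\ge v+v'\ge2vv'/V$. Thus $\mathbb E\sigma\ge2(\mathbb Ev)^2/V=\Omega(\gamma^4)V$. In both cases (11) follows.

**Part (b).** Here let $a=1-e^{-\min\{d,0.3\}}<0.26$ and $\alpha=(1+a)^2/4$. Take $p=p_0+\Delta$, where
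$$p_0=aq\,\mathbf 1[h\ge V],\qquad\Delta=(\alpha-a)\,\mathbf 1[o\text{ is far}].$$
This is admissible by the concavity of $1-e^{-dq}$ in $q$. Since $p\le\alpha$ and $pv=0$, we may drop the first and last terms of (10). Far points have $p=\alpha$ and contribute zero to the third term.

For the other points, $c\le a(1-q)+\mathbb E\Delta$. With $P_0=\mathbb Ep_0$, the summand $\mathbb E\Delta$ costs at most $2VP_0\mathbb E\Delta+O(\delta)A$ in (10). Its main part is cancelled by the term $P^2V$, because
$$P^2\ge2aP_0-a^2+2P_0\,\mathbb E\Delta.$$
Therefore $Q(\mu_p)-\alpha A\ge\mathbb E\Phi-O(\delta)A$, where
$$\Phi=(1-2\alpha-a^2+2ap_0)V-2uq\big(\alpha-a+a^2(1-q)\big)\,\mathbf 1[o\text{ is not far}].$$

If $o$ is far or $h<V$, then $\Phi\ge0$, since $1-2\alpha-a^2>0$. Otherwise $p_0=aq$ and $u\le V+\delta A$. Then $\Phi\ge V\psi(q)-O(\delta)A$, where
$$\psi(q)=1-2\alpha-a^2-2(\alpha-a)q+2a^2q^2.$$
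We have $\psi(1)=0$. On $[0,1]$ we also have $\psi'(q)\le4a^2-(1-a)^2/2<0$, because $a<0.26$. So $\psi\ge0$ there, and $Q(\mu_p)\ge(\alpha-O(\delta))A$. For small $\delta$, Lemmas 8 and 6 complete the proof. ∎
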